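# The worst-case rate of cyclic projections for convex sets that need not intersect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Borwein and Lewis proved that cyclic projections onto closed affine subspaces converge linearly when the angle of the subspaces is positive. This result is extended to closed convex sets in Hilbert space that need not intersect. Provided a cycle exists, uniform linear convergence is equivalent to a regularity inequality with some constant $\kappa$. For $N\ge6$ sets and $\kappa\ge3$, the worst-case rate per projection is exactly
$$\sqrt{1-4\kappa^{-2}(1-\kappa^{-2})\sin^2(\pi/N)},$$
and the corresponding error bound holds with an absolute constant. For intersecting sets the formula is valid for all $N\ge3$. For $N\le5$ non-intersecting sets it fails, and the worst-case rate is $1-\frac12\kappa^{-2}+O(\kappa^{-4})$. A uniform form of the conjecture of Bauschke, Borwein and Lewis on convex polyhedra follows as well.

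## 1. The problem

### 1.1. Introduction and formulation

The method of cyclic projections looks for a common point of finitely many convex sets by projecting onto them in turn. If the sets have no common point, the best one can expect is convergence to a cycle. For affine constraints, the speed of this convergence is governed by the following result.

**Fact 1.1.1.** (Bauschke, Borwein and Lewis [6, Theorems 3.7.4 and 5.7.8]) Let $C_1,\dots,C_N$ be translates of closed subspaces $L_1,\dots,L_N$ of a Hilbert space, and let $L=\bigcap_iL_i$. The number
$$\cos\gamma:=\|P_{L_N}\cdots P_{L_1}P_{L^\perp}\|$$
is less than $1$ if and only if $L_1^\perp+\dots+L_N^\perp$ is closed. In that case every orbit converges linearly to a cycle, with rate at most $\cos\gamma$ per sweep.

Two matters are left open in [6]. No notion of regularity is offered for three or more non-intersecting convex sets [6, Subsection 3.6]. Also, linear convergence for convex polyhedra, at a rate independent of the starting point, is only conjectured [6, Conjecture 5.6.5].

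Later quantitative work deals mainly with intersecting subspaces [2, 3, 11] and intersecting convex sets [4, 8, 13]. For non-intersecting sets, linear convergence has been related to metric subregularity of the composition of the projections [15, 16].

The purpose of this paper is to find the notion of regularity that corresponds to linear convergence in general, and to determine the rate that it guarantees.

**Setting.** Throughout, $H$ is a real Hilbert space, $N\ge2$, and $C_1,\dots,C_N$ are nonempty closed convex subsets of $H$ with projections $P_1,\dots,P_N$. The *orbit* of $x_0\in H$ is
$$\boxed{x_k:=P_{[k]}x_{k-1}\quad(k\ge1),}$$
where $[k]\in\{1,\dots,N\}$ is the residue of $k$ modulo $N$. A *cycle* is a tuple $(f_1,\dots,f_N)$ with $f_i=P_if_{i-1}$ for each $i$, where $f_0:=f_N$. The set of $i$th entries of cycles is $F_i$. Thus $F_N$ is the fixed point set of $Q:=P_N\cdots P_1$.

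**Definition 1.1.2.** Let $\kappa>0$. The tuple $(C_1,\dots,C_N)$ is *$\kappa$-regular* if it has a cycle $(f_i)$ such that
$$d^2(f_N+y,F_N)\le\frac{\kappa^2}{N}\sum_{i=1}^N\Big(d^2(f_{i-1}+y,C_i)-d^2(f_{i-1},C_i)\Big)\quad\text{for all }y\in H. \tag{1}$$

In words, translating a cycle away from the set of cycles makes the mean squared step length grow quadratically. For intersecting sets, (1) is linear regularity in root mean square form. We put
$$\boxed{r_N(\kappa):=\sqrt{1-4\kappa^{-2}(1-\kappa^{-2})\sin^2(\pi/N)}.}$$

**Overview.** Section 2 reduces the problem to one about convex functions with a common zero. It also gives a sufficient condition for regularity in terms of normal cones.

Section 3 contains the basic estimate. We apply (1) at weighted averages of the orbit, and choose the weights so that the sum of the resulting inequalities is controlled by a nonnegative trigonometric series.

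The main results are in Section 4.

- If a cycle exists, then $\kappa$-regularity for some $\kappa$ is necessary and sufficient for uniform linear convergence (Theorem 4.1.2).
- If $\kappa\ge3$ and $N\ge6$, then every orbit of a $\kappa$-regular tuple satisfies
$$d(x_k,F_{[k]})\le220\,r_N(\kappa)^k\,d(x_0,F_N).$$
For intersecting sets, $N\ge3$ suffices (Theorem 4.2.1).
- For $\kappa\ge3$, the worst-case rate over all $\kappa$-regular $N$-tuples equals $r_N(\kappa)$ if and only if $N\ge6$ (Theorem 4.3.3).
- For convex polyhedra there is a global linear rate that depends only on the normals of the defining halfspaces (Corollary 4.4.1).

### 1.2. Notation

We write $d(x,C)$ for the distance from $x$ to $C$, $\iota_C$ for the indicator function of $C$, and $N_C(x)$ for its normal cone at $x$. The Chebyshev polynomial of degree $N$ is $T_N$. Divided differences of a function $f$ are written $f[u_0,\dots,u_m]$.

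## 2. Cycles and regularity

### 2.1. Moving a cycle to the origin

**Definition 2.1.1.** Let $h_1,\dots,h_N:H\to[0,+\infty]$ be convex functions whose set $D$ of common zeros is nonempty and closed. They have *growth* $p>0$ if
$$Np\,d^2(y,D)\le\sum_{i=1}^N\big(2h_i(w_i)+\|y-w_i\|^2\big)\quad\text{for all }y,w_1,\dots,w_N\in H. \tag{2}$$
A sequence $(y_k)_{k\ge0}$ is *admissible* for them if
$$h_{[k]}(y_k)\le\langle y_{k-1}-y_k,\,y_k-c\rangle\quad\text{for all }k\ge1,\ c\in D. \tag{3}$$

Inequality (3) can be rewritten as
$$\|y_k-c\|^2+\|y_{k-1}-y_k\|^2+2h_{[k]}(y_k)\le\|y_{k-1}-c\|^2. \tag{4}$$
Hence $\|y_m-y_k\|\le2d(y_k,D)$ for $m\ge k$. If $d(y_k,D)\to0$, then $(y_k)$ converges in norm to some $c^*\in D$, and
$$\|y_k-c^*\|\le2d(y_k,D). \tag{5}$$

Given a cycle $(f_i)$, we set
$$g_i:=f_{i-1}-f_i,\qquad D_i:=C_i-f_i,\qquad D:=\bigcap_iD_i,$$
$$h_i:=\iota_{D_i}-\langle g_i,\cdot\rangle,\qquad J_iy:=P_i(f_{i-1}+y)-f_i.$$

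**Proposition 2.1.2.** Suppose $(f_i)$ is a cycle. Then:

(i) The $h_i$ are nonnegative, and their set of common zeros is $D$.

(ii) For every orbit, $y_k:=x_k-f_{[k]}$ is admissible both for $(h_i)$ and for $(\iota_{D_i})$.

(iii) The cycles are the tuples $(f_i+c)$ with $c\in D$. In particular, $d(x_k,F_{[k]})=d(y_k,D)$.

(iv) Inequality (1) holds if and only if $(h_i)$ has growth $\kappa^{-2}$. It does not depend on the choice of the cycle.

**Proof.** (i): Since $f_i=P_if_{i-1}$, we have $\langle g_i,\cdot\rangle\le0$ on $D_i$. Since $\sum_ig_i=0$, each $\langle g_i,\cdot\rangle$ vanishes on $D$.

(ii): Let $i=[k]$. Then $y_k=J_iy_{k-1}\in D_i$, and $\langle g_i+y_{k-1}-y_k,\,c-y_k\rangle\le0$ for $c\in D$. This is (3) for $(h_i)$. As $\iota_{D_i}\le h_i$, it implies (3) for $(\iota_{D_i})$.

(iii): If $c\in D$, then $g_i\in N_{D_i}(c)$ for each $i$, so $(f_i+c)$ is a cycle. Conversely, if $y_N=y_0$, then (4) forces $y_0=y_1=\dots=y_N$, and this point lies in $D$.

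(iv): Expanding $\|g_i+y-w\|^2$ gives
$$\min_w\big(2h_i(w)+\|y-w\|^2\big)=d^2(f_{i-1}+y,C_i)-\|g_i\|^2-2\langle g_i,y\rangle, \tag{6}$$
with minimizer $w=J_iy$. The linear terms cancel on summation over $i$. By (iii), changing the cycle only translates the variable $y$. □

**Remark 2.1.3.** Part (iii) is the case of the geometry conjecture of [6] in which a cycle exists. The full conjecture was proved by Alwadani, Bauschke, Revalski and Wang [1].

### 2.2. Strong regularity

**Definition 2.2.1.** The tuple is *strongly $\kappa$-regular* if it has a cycle for which
$$d^2(y,D)\le\frac{\kappa^2}N\sum_id^2(y,D_i)\quad\text{for all }y\in H.$$

This says that $(\iota_{D_i})$ has growth $\kappa^{-2}$, so it implies $\kappa$-regularity. The two notions agree for intersecting sets, where all $g_i$ vanish. They differ in general: two disjoint discs in the plane are $\kappa$-regular for some $\kappa$, but the translates $D_1,D_2$ are tangent.

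The next criterion does not presuppose a cycle. Its hypothesis is a uniform version of Jameson's property (G), whose connection with linear regularity is due to Bauschke, Borwein and Li [7].

**Proposition 2.2.2.** Suppose that for all $c_i\in C_i$, every $u\in\sum_iN_{C_i}(c_i)$ has a decomposition
$$u=\sum_iu_i,\qquad u_i\in N_{C_i}(c_i),\qquad N\sum_i\|u_i\|^2\le\kappa^2\|u\|^2. \tag{7}$$
Then a cycle exists, and the tuple is strongly $\kappa$-regular.

**Proof.** *Step 1: existence.* For $0<\varepsilon<1$, let $z_N$ be the fixed point of the strict contraction $Q((1-\varepsilon)\,\cdot)$. Put $z_0=(1-\varepsilon)z_N$, $z_i=P_iz_{i-1}$ and $s_i=z_{i-1}-z_i\in N_{C_i}(z_i)$. With $R=\max_id(0,C_i)$, we have
$$0\ge\|z_0\|^2-\|z_N\|^2=\sum_i\big(\|s_i\|^2+2\langle s_i,z_i\rangle\big)\ge\sum_i\big(\|s_i\|^2-2R\|s_i\|\big).$$
Hence $\sum_i\|s_i\|\le2NR$.

Since $-z_N=\varepsilon^{-1}\sum_is_i$, we may decompose $-z_N=\sum_iu_i$ as in (7), with $c_i=z_i$. Then
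$$\|z_N\|^2=\sum_i\big(\langle u_i,-z_i\rangle+\langle u_i,z_i-z_N\rangle\big)\le(2N+1)R\,\kappa\|z_N\|.$$
So $z_N$ stays bounded as $\varepsilon\to0$, and $\|z_N-Qz_N\|\le\varepsilon\|z_N\|\to0$. By the demiclosedness principle for nonexpansive mappings, every weak cluster point is a fixed point of $Q$.

*Step 2: regularity.* Let $\delta(y)^2=\frac1N\sum_id^2(y,D_i)$. Fix $y$, and let $w_m$ minimize $\|w-y\|^2+mN\delta(w)^2$. Because $0\in D$, the sequence $(w_m)$ is bounded and $\delta(w_m)\to0$.

With $c_i=P_{D_i}w_m$, we have $y-w_m=m\sum_i(w_m-c_i)$. Condition (7) is invariant under translation of the individual sets. We may therefore decompose $y-w_m=\sum_iu_i$ as in (7), with $u_i\in N_{D_i}(c_i)$. Then
$$\|y-w_m\|^2=\sum_i\big(\langle u_i,y-c_i\rangle+\langle u_i,c_i-w_m\rangle\big)\le\kappa\|y-w_m\|\big(\delta(y)+\delta(w_m)\big).$$
Weak cluster points of $(w_m)$ lie in $D$. Hence $d(y,D)\le\kappa\delta(y)$. □

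## 3. A toolbox

Throughout this section,
$$\boxed{N\ge3,\qquad0<p\le1/9.}$$

### 3.1. Constants and polynomials

Put
$$\tau=1-p,\qquad\sigma=\frac\tau p\ge8,\qquad\lambda=\frac p{1-2p}\le\frac17,\qquad s=p\lambda\le\frac1{63}.$$
Let $\phi=\pi/N$ and $\omega=e^{2\mathrm i\phi}$. Define $r$, $\alpha$, $\beta$, $\Delta$ and $A$ by
$$\zeta:=\tau+p\omega=re^{\mathrm i\alpha}\quad(0<\alpha<2\phi),\qquad\beta=2\phi-\alpha,$$
$$\Delta=\cos\alpha-\cos\beta,\qquad A=\frac{\sin\alpha}{N\Delta\sin N\alpha}.$$

We use three linked variables:
$$z\in\mathbb C\setminus\{0\},\qquad\xi=\frac{z+z^{-1}}2,\qquad u=\frac{\xi-\cos\beta}\Delta.$$
A function of $u$ is also regarded as a function of $z$. Primes denote derivatives in $u$. An asterisk denotes the value at $z=r$, or equivalently at $z=1/r$.

**Lemma 3.1.1.**

(i) $r^2=1-4p\tau\sin^2\phi$, $\ r>0.8$, and $r^{2N}>1/3$.

(ii) $r\Delta=2(1-2p)\sin^2\phi$, $\ \tau\sin\alpha=p\sin\beta$, and $N\alpha\le2\pi/9$.

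(iii) $1/(2\pi^2)\le A\le1/9$.

(iv) $u-\tau=(\xi-r)/\Delta$, $\ u^*-\tau=(1-r^2)/(2r\Delta)=\tau\lambda$, and $u^*=1+s$.

**Proof.** The identities follow by taking real and imaginary parts in $re^{\mathrm i\alpha}=\tau+p\omega$ and $re^{\mathrm i\beta}=p+\tau\omega$. In particular, $r=\tau\cos\alpha+p\cos\beta$.

We have $4p\tau\le32/81$ and $N\sin^2\phi\le9/4$. Bernoulli's inequality gives $r^2\ge r^{2N/3}\ge19/27$, which proves (i).

Since $\alpha<\beta<\pi$, we have $\sin\alpha/\alpha\ge\sin\beta/\beta$. Thus $\tau\alpha\le p\beta$, that is, $\alpha\le2p\phi$. This proves (ii).

Finally, $1\le N\sin\alpha/\sin N\alpha\le1.09$ and $10.5\le N^2\Delta\le2\pi^2$, which gives (iii). □

Now define
$$\eta:=A\big(T_N(\xi)-\cos N\alpha\big),\qquad\ell:=\frac\eta{u-1}=\sum_{|j|<N}\frac{\sin((N-|j|)\alpha)}{N\sin N\alpha}\,z^j. \tag{8}$$
The expansion is verified by multiplying it by $z+z^{-1}-2\cos\alpha$. Its coefficients are positive.

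The roots of $\eta$ are $\xi=\cos(\alpha+2k\phi)$. In the variable $u$ they are $1>0>u_2>\dots>u_{N-1}$, with $u_2=-4\lambda\cos^2\phi$. Moreover, $\eta'(1)=1$ and $\eta'(0)=-\sin\alpha/\sin\beta=-1/\sigma$. Hence
$$\eta=u(u-1)q,\qquad q=\prod_{j=2}^{N-1}\big(1+t_j(u-1)\big),\qquad t_j=\frac1{1-u_j}\in(0,1),\qquad q(0)=\frac1\sigma.$$
Let
$$t:=\sum_jt_j,\qquad\mu:=\sigma-1-2t,\qquad\text{so that}\quad\mu+2(1+t)=1/p.$$

**Lemma 3.1.2.**

(i) $2.8\le\mu\le1/\lambda$ and $1\le\ell^*\le e^{(1+t)s}\le1.08$.

(ii) For $\xi\in[-1,1]$, we have $|\eta|\le2/9$ and $\eta\le\eta^*=s\ell^*$. For $\xi\in[-1,\xi^*]$, we have $\eta'\le1.16$.

(iii) $\sum_{k=0}^{N-1}\ell(\omega^kz)^2=1+(1/p-\mu)\,\eta(z)$.

**Proof.** (i): From $\prod_j(1-t_j)=1/\sigma$ we get $t\le\log\sigma$, so $\mu\ge7-2\log8>2.8$. Also, $\mu\le\sigma-1=1/\lambda$. Next, $\ell^*=(1+s)\prod_j(1+t_js)$ and $(1+t)s\le\lambda/2\le1/14$.

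(ii): The first two bounds follow from $|T_N|\le1\le T_N(\xi^*)$ on $[-1,1]$. On $[-1,\xi^*]$, the derivative of $T_N$ is largest at $\xi^*$. Hence
$$\eta'\le\eta'(u^*)\le\ell^*\big(1+(1+t)s\big)\le1.16.$$

(iii): The numbers $u(\omega^kz)$ are the roots of the polynomial $V:=\eta(\cdot)-\eta(z)$ in $u$. Therefore the sum equals $\eta(z)^2\,(V'^2-VV'')/V^2$ evaluated at $u=1$. There $V=-\eta(z)$, $V'=1$ and $V''=2(1+t)$. □

### 3.2. Three inequalities

Put
$$E:=\ell^2-\sigma\eta-u(1-\mu\eta),\qquad\Psi:=E/\eta^2.$$

**Lemma 3.2.1.** We have $\mu/2\le\Psi^*\le\sigma$, and $E\ge\Psi^*\eta^2$ for $\xi\in[-1,1]$.

**Proof.** Write $E=\ell\Lambda$, where
$$\Lambda=uq-1/q+(u-1)(\mu u-\sigma).$$
Then $\Lambda(0)=\Lambda(1)=\Lambda'(1)=0$. On $(u_2,\infty)$ we therefore have $\Lambda=u(u-1)^2\Lambda[0,1,1,u]$, and so
$$\Psi=\frac{q[1,1,u]}{q}+\frac{-(1/q)[0,1,1,u]}{q}.$$
The first term equals $\sum_{j<l}t_jt_l\prod_{m\ge j}(1+t_m(u-1))^{-1}$, which is nonincreasing. The function $1/q$ is completely monotone on $(u_2,\infty)$, so the second term is positive and nonincreasing. Hence $\Psi$ is nonincreasing on $(u_2,\infty)$. This proves $E\ge\Psi^*\eta^2$ for $u_2<u\le u^*$.

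For $u\ge1$, the function $uq$ lies above its second-order Taylor polynomial at $1$, and $1/q$ lies below its own. Thus
$$\Lambda\ge\Big(\mu+t-\sum_jt_j^2\Big)(u-1)^2,$$
with equality up to $O((u-1)^3)$. It follows that
$$\Psi^*\le\Psi(1)=\mu+t-\sum_jt_j^2\le\sigma,\qquad\Psi^*\ge\mu/\ell^*\ge\mu/2.$$

Finally, let $u\le u_2$ and $\xi\ge-1$. Then $E\ge|u|(1-\mu\eta)-\sigma\eta$.

- If $\eta\le0$, this gives $E\ge\sigma|\eta|\ge\sigma\eta^2$.
- If $\eta>0$, then $N\ge4$, so $|u|\ge2\lambda$. By Lemma 3.1.2, $\mu\eta\le0.12$, $\sigma\eta\le1.08\lambda$ and $\eta\le0.02$. Hence $|u|(1-\mu\eta)\ge1.76\lambda\ge\sigma\eta(1+\eta)$, and again $E\ge\sigma\eta^2$. □

Next, define
$$\chi(w):=\frac{e^{-w}-1+w}{w^2}=\int_0^1(1-\theta)e^{-\theta w}\,d\theta,\qquad\Pi:=(u-\tau)\mu^2\chi(\mu\eta),$$
$$\epsilon:=\Psi^*-\Pi^*,\qquad S:=e^{\mu\eta}\big(E-(\epsilon+\Pi)\eta^2\big).$$
By construction, $S^*=0$. Since $0\le\Pi^*\le\tau\lambda\mu^2/2\le\mu/2$, Lemma 3.2.1 gives
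$$0\le\epsilon\le\sigma. \tag{9}$$

**Lemma 3.2.2.** For $|z|=1$,
$$\Delta\,S\ge\frac{\big|(z-1)(z^{2N}-2z^N\cos N\alpha+1)\big|^2}{48\pi^4}.$$

**Proof.** Let $w=\mu\eta$, so that $w\le w^*$. By Lemma 3.2.1, $S\ge e^w\eta^2(\Pi^*-\Pi)$. We claim that
$$(u^*-\tau)\chi(w^*)-(u-\tau)\chi(w)\ge\tfrac13(u^*-u)\chi(w). \tag{10}$$

*Case 1:* $u^*-u\ge\frac32(u^*-\tau)$. Then $\tau-u\ge\frac13(u^*-u)$, and (10) is immediate.

*Case 2:* $u^*-u<\frac32(u^*-\tau)$. Since $\mu(u^*-\tau)\le1$, we have
$$w^*-w\le1.16\,\mu(u^*-u)<2.$$
Thus $w>-2$. For $0<\theta\le\frac12$ we have $\log\frac{1-\theta}\theta\ge2(1-2\theta)$. So the weight $(1-\theta)e^{-\theta w}$ is at least as large at $\theta$ as at $1-\theta$, and its mean is at most $\frac12$. Consequently,
$$\chi(w^*)\ge\chi(w)\big(1-\tfrac12(w^*-w)\big).$$
The left side of (10) is therefore at least $(1-0.58)(u^*-u)\chi(w)$. This proves the claim.

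Moreover,
$$\mu^2e^w\chi(w)=\int_0^\mu\theta e^{\theta\eta}\,d\theta\ge\int_0^{2.8}\theta e^{-2\theta/9}\,d\theta>2.$$
Hence $S\ge\frac23(u^*-u)\eta^2$, and so
$$\Delta S\ge\tfrac23A^2(1-\xi)\big(T_N(\xi)-\cos N\alpha\big)^2.$$
The squared modulus in the statement equals $8(1-\xi)(T_N(\xi)-\cos N\alpha)^2$, and $A^2\ge1/(4\pi^4)$. □

The following lemma is the only place in the proof of the upper bound where six sets are needed.

**Lemma 3.2.3.** If $N\ge6$, then $W:=e^{\mu\eta^*}(\ell^*)^2\le r/(2\Delta)$.

**Proof.** By Lemma 3.1.2(i),
$$\log W\le\mu s\ell^*+2(1+t)s=\lambda+\mu s(\ell^*-1).$$
Now $\ell^*-1\le\ell^*\log\ell^*\le1.08(1+t)s$. Also $\mu(1+t)\le1/(8p^2)$, because $\mu+2(1+t)=1/p$. Thus
$$\log W\le\lambda+0.135\lambda^2\le1.02\lambda<0.15.$$
Using $e^w\le1+w+0.53w^2$ on $[0,0.15]$, we obtain
$$W\le1+\lambda+0.7\lambda^2\le1+\lambda+p\lambda=\frac{1-p\tau}{1-2p}.$$
On the other hand,
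$$\frac r{2\Delta}=\frac{(4\sin^2\phi)^{-1}-p\tau}{1-2p},$$
and $4\sin^2\phi\le1$ for $N\ge6$. □

### 3.3. The weights

Let
$$\Gamma(z):=\exp\!\big(\tfrac12\mu A(z^N-\cos N\alpha)\big).$$
This is a power series in $z^N$ with nonnegative coefficients, and $\Gamma(z)\Gamma(1/z)=e^{\mu\eta}$. Define real sequences $(b_j)$ and $(e_j)$ by
$$b(z)=\sum_{j\in\mathbb Z}b_jz^j:=\Gamma(rz)\,\ell(rz),\qquad e(z)=\sum_{j\in\mathbb Z}e_jz^j:=\sqrt\epsilon\,\Gamma(rz)\,(rz)^{-N}\eta(rz),$$
where $\ell$ and $\eta$ are read as functions of $z$. Both sequences vanish for $j<-2N$ and decay faster than any exponential, and $b_j\ge0$.

With congruences taken modulo $N$, put
$$B=\sum_jb_j,\qquad B_i=\sum_{j\equiv i}b_j,$$
$$M_{jl}=b_jb_l\big(1-N\tau\,\mathbf 1_{j\equiv l}\big)-e_je_l,\qquad M_j=\sum_lM_{jl}.$$

**Lemma 3.3.1.**

(i) $N\tau B_i\le(1-p/2)B$ for each $i$.

(ii) $\sum_{j\ge m}M_j\ge0$ for every $m\in\mathbb Z$.

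(iii) $\sum_{j,l}M_{jl}\,r^{-j-l}z^{j-l}=(\xi-r)/\Delta+S$ for all $z\ne0$.

(iv) $\sum_jM_jr^{-2j}=(1-r^2)/(2r\Delta)$ and $B\sum_jb_jr^{-2j}=W$.

**Proof.** (i): For $0<k<N$, we have
$$|\omega^{\pm k}-\zeta|\ge|\omega^k-1|-p|\omega-1|\ge\tau|\omega^k-1|.$$
Since $\Gamma$ and $\eta$ depend only on $z^N$, (8) gives
$$\frac{|b(\omega^k)|}{B}=\frac{|1-\zeta|^2}{|\omega^k-\zeta|\,|\omega^{-k}-\zeta|}\le\frac{|1-\omega|^2}{\sigma^2|1-\omega^k|^2}.$$
Now use Fourier inversion on $\mathbb Z/N\mathbb Z$ and the identity $\sum_{k=1}^{N-1}|1-\omega^k|^{-2}=(N^2-1)/12$. They yield $NB_i\le(1+\pi^2/(3\sigma^2))B$. Finally, $\tau\pi^2/(3\sigma^2)=p\pi^2/(3\sigma)\le p/2$.

(ii): By (i), $M_j\ge\frac p2Bb_j-e(1)e_j$. Let $b^0$ and $e^0$ be defined like $b$ and $e$, but without the factor $\Gamma(rz)$. Convolution with a nonnegative sequence preserves nonnegativity of all tail sums. It therefore suffices to prove
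$$\frac p2\,\ell^*\sum_{j\ge m}b^0_j\ge e^0(1)\sum_{j\ge m}e^0_j,\qquad\text{where }e^0(1)=\sqrt\epsilon\,r^{-N}s\ell^*. \tag{11}$$
The sequence $e^0$ is supported on $\{-2N,-N,0\}$, with $e^0_0=\sqrt\epsilon A/2$ and $e^0_{-N}\le0$. By (9) and Lemma 3.1.1(i),
$$\epsilon r^{-2N}s\le3\tau\lambda\le\tfrac{24}7p. \tag{12}$$
There are three ranges of $m$.

- If $m>0$, the right side of (11) vanishes.
- If $-2N<m\le0$, the tail of $e^0$ is at most $\sqrt\epsilon A/2$. By (8) and concavity of the sine, the tail of $b^0$ is at least $r^N\sum_{j=0}^{N-1}(N-j)/N^2\ge r^N/2$. So (11) follows from $\epsilon r^{-2N}sA\le p/2$.
- If $m\le-2N$, then (11) reduces to $\epsilon r^{-2N}s^2\le p/2$.

The last two requirements hold by (12), since $A\le1/9$ and $s\le1/9$.

(iii): Since $\mathbf 1_{j\equiv l}=\frac1N\sum_k\omega^{k(j-l)}$, the left side equals
$$e^{\mu\eta}\Big(\ell^2-\tau\sum_k\ell(\omega^kz)^2-\epsilon\eta^2\Big).$$
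By Lemma 3.1.2(iii), this is
$$e^{\mu\eta}\big(E+(u-\tau)(1-\mu\eta)-\epsilon\eta^2\big).$$
The identity $e^w(1-w)=1-e^ww^2\chi(w)$ turns it into $u-\tau+S$.

(iv): For the first identity, put $z=1/r$ in (iii) and recall that $S^*=0$. The second is $b(1)b(r^{-2})=e^{\mu\eta^*}(\ell^*)^2$. □

### 3.4. The basic estimate

**Proposition 3.4.1.** Suppose $(h_i)$ has growth $p$ and $(y_k)$ is admissible for $(h_i)$. Suppose also that $N\ge6$, or that each $h_i$ is an indicator function. Then
$$d(y_n,D)\le220\,r^n\,d(y_0,D)\quad\text{for all }n\ge0.$$

**Proof.** Fix $n\ge1$, and translate so that $P_Dy_n=0$. By (4), $\|y_k\|\le\|y_0\|$ for all $k$. Also $\|P_Dy_0\|\le\|P_Dy_0-y_n\|\le d(y_0,D)$, so $\|y_0\|\le2d(y_0,D)$.

*Step 1: truncation.* For $k\in\mathbb Z$, put $\bar y_k=y_k$ if $1\le k\le n$, and $\bar y_k=0$ otherwise. Let
$$\bar h_k=h_{[k]}(\bar y_k),\qquad\psi_k=\langle\bar y_k-\bar y_{k+1},\bar y_{k+1}\rangle,\qquad\delta_k=\begin{cases}\psi_k-\bar h_{k+1},&k\ne0,\\ \|y_0\|^2,&k=0.\end{cases}$$
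These three sequences are finite-valued and finitely supported.

For $c\in D$ with $\|c\|\le\|y_0\|$, define
$$\varepsilon_k^c=2\sum_{j\ge k}\delta_j+\|c\|^2-2\langle\bar y_k,c\rangle.$$
We have
$$\varepsilon^c_k-\varepsilon^c_{k+1}=2\big(\delta_k-\langle\bar y_k-\bar y_{k+1},c\rangle\big)\ge0.$$
For $1\le k<n$ this is (3). For $k=n$ it holds because $P_Dy_n=0$. For $k=0$ it is the Cauchy–Schwarz inequality, and for the remaining $k$ it is trivial.

Thus $(\varepsilon^c_k)_k$ is bounded, nonincreasing and nonnegative. Summation by parts and Lemma 3.3.1(ii) give
$$\sum_jM_j\,\varepsilon^c_{\nu-j}\ge0\quad\text{for all }\nu\in\mathbb Z. \tag{13}$$

*Step 2: one average.* Fix $\nu\in\mathbb Z$, and put
$$y=\frac1B\sum_jb_j\bar y_{\nu-j},\qquad c=P_Dy,\qquad Y_i=\sum_{j:\,[\nu-j]=i}b_j(\bar y_{\nu-j}-c).$$
Then $\|c\|\le\|y\|\le\|y_0\|$, and $Y:=\sum_iY_i=B(y-c)$.

By Lemma 3.3.1(i), the point $w_i=c+N\tau Y_i/B$ is a convex combination of $c$ and of points $\bar y_k$ with $[k]=i$. Only finitely many distinct points occur. Hence
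$$\sum_ih_i(w_i)\le\frac{N\tau}B\sum_jb_j\bar h_{\nu-j}.$$
Insert $y$ and these $w_i$ into (2), and multiply by $B^2/(N\tau)$. After expanding the squares, we obtain
$$\|Y\|^2-N\tau\sum_i\|Y_i\|^2\le2B\sum_jb_j\bar h_{\nu-j}.$$
Subtracting $\|\sum_je_j(\bar y_{\nu-j}-c)\|^2$ from the left side turns it into
$$\sum_{j,l}M_{jl}\langle\bar y_{\nu-j}-c,\bar y_{\nu-l}-c\rangle=\sum_{j,l}M_{jl}\langle\bar y_{\nu-j},\bar y_{\nu-l}\rangle+\sum_jM_j\big(\varepsilon^c_{\nu-j}-\varepsilon^0_{\nu-j}\big).$$
By (13), therefore,
$$\sum_{j,l}M_{jl}\langle\bar y_{\nu-j},\bar y_{\nu-l}\rangle\le\sum_jM_j\varepsilon^0_{\nu-j}+2B\sum_jb_j\bar h_{\nu-j}. \tag{14}$$
The point $c$, which depends on $\nu$, no longer appears.

*Step 3: all averages.* Multiply (14) by $r^{-2\nu}$ and sum over $\nu\in\mathbb Z$. All series converge absolutely. Let
$$v(z)=\sum_{k=1}^nr^{-k}y_kz^k,$$
with values in the complexification of $H$, and let $\oint$ denote the mean over $|z|=1$.

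By Parseval's identity and Lemma 3.3.1(iii), the left sides add up to
$$\oint\Big(\frac{\xi-r}\Delta+S\Big)\|v\|^2=\frac1\Delta\sum_kr^{-2k-1}\psi_k+\oint S\|v\|^2.$$
By Lemma 3.3.1(iv), the right sides add up to
$$\frac{1-r^2}{2r\Delta}\sum_kr^{-2k}\varepsilon^0_k+2W\sum_kr^{-2k}\bar h_k=\frac1\Delta\sum_kr^{-2k-1}\delta_k+2W\sum_kr^{-2k}\bar h_k.$$
The last expression is at most
$$\frac1\Delta\sum_kr^{-2k-1}(\delta_k+\bar h_{k+1}).$$
For $N\ge6$ this follows from Lemma 3.2.3. For indicator functions it holds because all $\bar h_k$ vanish.

The terms with $k\ne0$ now cancel. Since $\psi_0=-\|y_1\|^2$, and $\bar h_1+\|y_1\|^2\le\langle y_0,y_1\rangle$ by (3), we are left with
$$\Delta\oint S\|v\|^2\le\frac{\|y_0\|^2+\bar h_1+\|y_1\|^2}r\le\frac{2\|y_0\|^2}r\le10\,d^2(y_0,D).$$

*Step 4: the last term.* The polynomial in Lemma 3.2.2 is monic. Its product with $v$ therefore has the coefficient $r^{-n}y_n$ in degree $n+2N+1$. By Parseval's identity,
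$$r^{-2n}\|y_n\|^2\le48\pi^4\,\Delta\oint S\|v\|^2\le480\pi^4\,d^2(y_0,D).$$
Finally, $\|y_n\|=d(y_n,D)$ and $480\pi^4<220^2$. □

**Remark 3.4.2.** Summing valid inequalities with multipliers and checking the result in the frequency domain is a known strategy; see Drori and Teboulle [9] and Lessard, Recht and Packard [14]. The difficulty here is that each average has its own nearest point in $D$. The sequence $(e_j)$ and Lemma 3.3.1(ii) serve to eliminate these points without any loss in the rate.

## 4. Main results

### 4.1. Regularity and the angle

**Definition 4.1.1.** Suppose a cycle exists. The *angle* $\gamma\in[0,\pi/2]$ of $(C_1,\dots,C_N)$ is given by
$$\cos\gamma:=\sup_{x\notin F_N}\frac{d(Qx,F_N)}{d(x,F_N)},$$
with $\sup\emptyset:=0$.

For affine subspaces we have $F_N=f_N+L$ and $Qx-f_N=P_{L_N}\cdots P_{L_1}(x-f_N)$. So this is the angle of Fact 1.1.1.

**Theorem 4.1.2.** Suppose a cycle exists. Then the following are equivalent:

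(i) The tuple is $\kappa$-regular for some $\kappa$.

(ii) The angle $\gamma$ is positive.

(iii) There are $K>0$ and $0<\theta<1$ with $d(Q^nx,F_N)\le K\theta^nd(x,F_N)$ for all $x$ and $n$.

In this case every orbit converges in norm to a cycle, with rate at most $\cos\gamma$ per sweep.

**Proof.** (i)⇒(ii): We may assume $\kappa\ge1$. Use (2) with $y=y_0$ and $w_i=y_i$, and then (4) with $c=P_Dy_0$:
$$N\kappa^{-2}d^2(y_0,D)\le N^2\sum_{k=1}^N\big(2h_k(y_k)+\|y_{k-1}-y_k\|^2\big)\le N^2\big(d^2(y_0,D)-d^2(y_N,D)\big).$$
Thus $\cos^2\gamma\le1-1/(N\kappa^2)$.

(ii)⇒(iii) is clear, and the last assertion follows from (5).

(iii)⇒(i): Choose $n$ with $K\theta^n\le\frac12$, and let $J=J_N\cdots J_1$. The $J_i$ are nonexpansive, so
$$\tfrac12d(y,D)\le\|y-J^ny\|\le n\|y-Jy\|\le n\sum_i\|y-J_iy\|.$$
The minimum in (6) is at least $\|y-J_iy\|^2$. Hence (1) holds with $\kappa=2nN$. □

**Remark 4.1.3.** The role of metric subregularity as a sufficient and necessary condition for linear convergence is studied in [15, 16]. Theorem 4.1.2 expresses this condition through distances to the individual sets, which is the form needed for the rate.

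### 4.2. The rate of convergence

**Theorem 4.2.1.** Let $\kappa\ge3$, and suppose one of the following holds:

(i) $N\ge6$ and the tuple is $\kappa$-regular.

(ii) $N\ge3$ and the tuple is strongly $\kappa$-regular.

Then every orbit converges in norm to a cycle $(f_i^*)$, and for all $k\ge0$,
$$d(x_k,F_{[k]})\le220\,r_N(\kappa)^k\,d(x_0,F_N),\qquad\|x_k-f^*_{[k]}\|\le440\,r_N(\kappa)^k\,d(x_0,F_N).$$

**Proof.** Let $p=\kappa^{-2}$, so that $r=r_N(\kappa)$. Apply Propositions 2.1.2 and 3.4.1, with the functions $(h_i)$ in case (i) and $(\iota_{D_i})$ in case (ii). Then use (5). □

**Corollary 4.2.2.** Suppose $2\le N\le5$, $\kappa\ge3$, and the tuple is $\kappa$-regular. With $p'=N/(6\kappa^2)$,
$$d(Q^nx,F_N)\le220\,(1-p'+p'^2)^{3n}\,d(x,F_N)\quad\text{for all }x\text{ and }n.$$

**Proof.** Append $6-N$ copies of $H$. This changes neither $Q$ nor the sum in (1), so the new tuple is $p'^{-1/2}$-regular. Apply Theorem 4.2.1(i). □

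**The consistent case.** Condition (ii) of Theorem 4.2.1 covers all intersecting convex sets with
$$d^2\Big(x,\bigcap_iC_i\Big)\le\frac{\kappa^2}N\sum_id^2(x,C_i)\quad\text{for all }x,$$
provided $N\ge3$ and $\kappa\ge3$. The rate per sweep is then
$$r_N(\kappa)^N=1-2N\sin^2(\pi/N)\,\kappa^{-2}+O(\kappa^{-4}).$$

**Remarks 4.2.3.**

- For intersecting convex sets, earlier rates are stated in terms of a constant $\kappa_\infty$ with $d(x,\bigcap_iC_i)\le\kappa_\infty\max_id(x,C_i)$; see [5, 8] and [4, Table 1]. The best entry of that table is $(1-1/(N\kappa_\infty^2))^{1/2}$ per sweep, due to Kolobov, Reich and Zalas [13]. In terms of $\kappa$ it gives about $1-1/(2N\kappa^2)$. For large $N$, Theorem 4.2.1 gives about $1-2\pi^2/(N\kappa^2)$. Since $\kappa_\infty$ can be as small as $\kappa/\sqrt N$, the older bound may still be the better one for a particular tuple.
- For subspaces, Feshchenko [11], improving on [2, 3], showed that the largest possible $\cos\gamma$ is $1-2N\sin^2(\pi/(2N))\kappa^{-2}+O(\kappa^{-4})$. His Friedrichs number $c$ satisfies $(N-1)(1-c)=N\kappa^{-2}$ for the least $\kappa$. Theorem 4.2.1 improves the first-order coefficient by the factor $4\cos^2(\pi/(2N))$. By Feshchenko's lower bound, this cannot be achieved by estimating a single sweep.
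- In Proposition 3.4.1, inequality (2) is used only at points $y$ of the ball with centre $P_Dy_0$ and radius $d(y_0,D)$. It is therefore enough to assume regularity on that ball.

### 4.3. Sharpness

In this subsection $\kappa\ge3$, $p=\kappa^{-2}$ and $\tau=1-p$. The first example attains the rate $r_N(\kappa)$. Equally spaced configurations of this kind also occur as extremizers for cyclic products of inner products; see [10].

**Example 4.3.1.** Regard $\mathbb C^2$ as a real Hilbert space. Let $\omega=e^{2\pi\mathrm i/N}$, $v_k=(\sqrt\tau,\sqrt p\,\omega^k)$ and $C_k=\mathbb Cv_k$.

Then $\frac1N\sum_iP_i=\operatorname{diag}(\tau,p)$. Hence $\bigcap_iC_i=\{0\}$, and the tuple is strongly $\kappa$-regular. The complex inner product of consecutive vectors $v_k$ has modulus $|\tau+p\omega|=r_N(\kappa)$. So the orbit of $v_N$ satisfies $\|x_k\|=r_N(\kappa)^k$.

With few sets, inconsistency permits slower orbits.

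**Example 4.3.2.** Let $2\le N\le5$ and $\vartheta=p/(2\tau)$. There is a $\kappa$-regular $N$-tuple of compact convex sets with empty intersection that has an orbit satisfying
$$d(x_k,F_{[k]})\ge e^{-\vartheta k}\quad\text{for all }k.$$

**Proof.** *Step 1: a curve.* For $a>1$, put
$$\varphi=a^{-(a-1)/(a+1)},\qquad\varrho=\varphi/a=a^{-2a/(a+1)}.$$
Since $\log a<(a-1)/\sqrt a$, we have $\varrho>e^{-(a-1)}$. Taking $a$ slightly larger than $1+\vartheta$, we may therefore assume
$$\varphi(a-1)<\vartheta<a-1,\qquad\varrho>e^{-\vartheta}.$$

The Gaussian kernel is positive definite, so there are $z_0,z_1,\ldots\in\ell_2$ with
$$\langle z_j,z_k\rangle=\varrho^{j+k}\varphi^{(j-k)^2}.$$
Let $k\ge1$, $j\ge0$ and $m=j-k\ne0$. Bernoulli's inequality gives
$$a\varphi^{2m}-1\le(a-1)\varphi^{2ma/(a-1)}=(a-1)\varrho^m.$$
Hence
$$\varrho^{-2k}\langle z_{k-1}-z_k,z_j-z_k\rangle=\varrho^m\varphi^{m^2}(a\varphi^{2m}-1)-(a-1)\le(a-1)(\varphi\varrho^{2m}-1).$$
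It follows that
$$\langle z_{k-1}-z_k,z_j-z_k\rangle\le\vartheta'(\varrho^{2j}-\varrho^{2k})\quad\text{whenever }\varphi(a-1)\le\vartheta'\le a-1. \tag{15}$$

*Step 2: the sets.* Let $H=\ell_2\times\mathbb R$. Choose nonzero reals $\gamma_1,\dots,\gamma_N$ with sum zero and with all $|\gamma_i|$ large. Choose points $f_i$ with $f_{i-1}-f_i=(0,\gamma_i)$. Put
$$\xi_k=-\vartheta\varrho^{2k}/\gamma_{[k]},\qquad y_k=(z_k,\xi_k),$$
$$D_i=\overline{\operatorname{conv}}\{y_k:k\ge1,\ [k]=i\},\qquad C_i=f_i+D_i.$$
Since $y_k\to0$, each $D_i$ is compact and contains $0$. By convexity,
$$-\gamma_i\xi\ge\vartheta\|z\|^2\quad\text{for all }(z,\xi)\in D_i. \tag{16}$$
So $(f_i)$ is a cycle. It is not constant, hence $\bigcap_iC_i=\emptyset$. Both signs occur among the $\gamma_i$, so (16) also gives $D=\{0\}$.

*Step 3: the orbit.* Let $j,k\ge1$ with $[j]=[k]=i$. Then
$$\langle(0,\gamma_i)+y_{k-1}-y_k,\,y_j-y_k\rangle=\langle z_{k-1}-z_k,z_j-z_k\rangle-\vartheta'(\varrho^{2j}-\varrho^{2k}),$$
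where $\vartheta'=\vartheta(1+(\xi_{k-1}-\xi_k)/\gamma_i)$. If the $|\gamma_i|$ are large enough, (15) applies for every $k$, and this expression is nonpositive.

Thus $x_k=f_{[k]}+y_k$ is an orbit, and $d(x_k,F_{[k]})=\|y_k\|\ge\varrho^k$.

*Step 4: regularity.* Let $y=(z,\xi)$ and $w=(z',\xi')\in D_i$. By (16),
$$2h_i(w)+\|y-w\|^2\ge2\vartheta\|z'\|^2+\|z-z'\|^2+(\xi-\xi')^2\ge p\|z\|^2+(\xi-\xi')^2,$$
because $2\vartheta/(1+2\vartheta)=p$. For an index $i$ with $\gamma_i\xi\ge0$, (16) gives $(\xi-\xi')^2\ge\xi^2$. Such an index exists, and $Np\le1$. Hence (2) holds. □

Let $\rho_N(\kappa)$ be the supremum of
$$\limsup_{k\to\infty}d(x_k,F_{[k]})^{1/k}$$
over all Hilbert spaces, all $\kappa$-regular $N$-tuples, and all orbits.

**Theorem 4.3.3.** Let $\kappa\ge3$.

(i) If $N\ge6$, then $\rho_N(\kappa)=r_N(\kappa)$.

(ii) If $2\le N\le5$, then $\rho_N(\kappa)>r_N(\kappa)$. Moreover, $\rho_N(\kappa)=1-\frac12\kappa^{-2}+O(\kappa^{-4})$ as $\kappa\to\infty$.

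(iii) If $N\ge3$, then the supremum taken over intersecting tuples only equals $r_N(\kappa)$.

**Proof.** Parts (i) and (iii) follow from Theorem 4.2.1 and Example 4.3.1.

For (ii), Example 4.3.2 and Corollary 4.2.2 give
$$e^{-p/(2\tau)}\le\rho_N(\kappa)\le(1-p'+p'^2)^{3/N},\qquad p'=Np/6.$$
Both bounds equal $1-p/2+O(p^2)$. Finally,
$$r_N(\kappa)^2\le1-\tfrac{32}9\sin^2(\pi/5)\,p<1-\tfrac98p\le e^{-p/\tau}.\qquad\square$$

**Remark 4.3.4.** Thus, for $N\ge3$ and a given constant $\kappa\ge3$, inconsistency slows the worst case down precisely when $N\le5$. We do not know the exact value of $\rho_N(\kappa)$ for $N\le5$. For $\kappa<3$ the upper bounds hold with $\kappa$ replaced by $3$, but we make no claim of sharpness.

### 4.4. The polyhedral and affine cases

**Corollary 4.4.1.** Let $L_1,\dots,L_N$ be closed subspaces such that $L_1^\perp+\dots+L_N^\perp$ is closed, and let $a_{ij}$ be finitely many vectors in $H$. There is $\kappa\ge3$, depending only on the $L_i$ and the $a_{ij}$, with the following property. Whenever the sets
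$$C_i=\{x\in c_i+L_i:\langle a_{ij},x\rangle\le\beta_{ij}\text{ for all }j\}\qquad(c_i\in H,\ \beta_{ij}\in\mathbb R)$$
are nonempty, a cycle exists and the tuple is strongly $\kappa$-regular.

Consequently, every orbit converges linearly to a cycle, with rate at most $\cos\gamma\le(1-1/(N\kappa^2))^{1/2}$ per sweep. If $N\ge3$, the bounds of Theorem 4.2.1 hold as well.

**Proof.** We verify (7). Let $Z=\sum_iL_i^\perp$. By Farkas' lemma, a normal cone of $C_i$ is the sum of $L_i^\perp$ and the cone generated by the active $a_{ij}$.

Let $u$ belong to a sum of such normal cones. By Carathéodory's theorem,
$$P_{Z^\perp}u=\sum\lambda_{ij}P_{Z^\perp}a_{ij},$$
where $\lambda_{ij}\ge0$ and the sum runs over active indices whose vectors $P_{Z^\perp}a_{ij}$ are linearly independent. There are only finitely many such index sets. Hence $\sum\lambda_{ij}\le K_1\|u\|$, with $K_1$ depending only on the $L_i$ and the $a_{ij}$.

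The remainder $u-\sum\lambda_{ij}a_{ij}$ lies in $Z$, which is closed. By the open mapping theorem, it is a sum of elements of the $L_i^\perp$ with norms at most $K_2\|u\|$, where $K_2$ depends on the same data. This proves (7).

Now apply Proposition 2.2.2, Theorem 4.1.2 with the estimate from its proof, and Theorem 4.2.1(ii). □

**Remarks 4.4.2.**

- Without the inequality constraints, Corollary 4.4.1 gives the convergence statement of Fact 1.1.1.
- With all $L_i=H$, it proves Conjecture 5.6.5 of [6]. An eventual linear rate for fixed polyhedra can also be derived from Robinson's theorem on polyhedral multifunctions [17]. Here the estimate holds from the first step, and it is independent of both the starting point and the right-hand sides $\beta_{ij}$.
- The use of Carathéodory's theorem above is the standard route to Hoffman's error bound [12].

## References

[1] S. ALWADANI, H.H. BAUSCHKE, J.P. REVALSKI, and X. WANG. The difference vectors for convex sets and a resolution of the geometry conjecture. arXiv:2012.04784.

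[2] C. BADEA, S. GRIVAUX, and V. MÜLLER. The rate of convergence in the method of alternating projections. arXiv:1006.2047.

[3] C. BADEA and D. SEIFERT. Ritt operators and convergence in the method of alternating projections. *Journal of Approximation Theory*, 205, 2016.

[4] C. BARGETZ, S. REICH, and R. ZALAS. Convergence properties of dynamic string averaging projection methods in the presence of perturbations. arXiv:1703.07803.

[5] H.H. BAUSCHKE and J.M. BORWEIN. On projection algorithms for solving convex feasibility problems. *SIAM Review*, 38, 1996.

[6] H.H. BAUSCHKE, J.M. BORWEIN, and A.S. LEWIS. The method of cyclic projections for closed convex sets in Hilbert space. *Contemporary Mathematics*, 204, 1997.

[7] H.H. BAUSCHKE, J.M. BORWEIN, and W. LI. Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization. *Mathematical Programming*, 86, 1999.

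[8] F. DEUTSCH and H. HUNDAL. The rate of convergence for the cyclic projections algorithm III: regularity of convex sets. *Journal of Approximation Theory*, 155, 2008.

[9] Y. DRORI and M. TEBOULLE. Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145, 2014.

[10] C. FERNANDES, R. WAGNER, L. NOVO, and E.F. GALVÃO. Unitary-invariant witnesses of quantum imaginarity. *Physical Review Letters*, 133, 2024.

[11] I. FESHCHENKO. On the optimal error bound for the first step in the method of cyclic alternating projections. arXiv:1908.00531.

[12] A.J. HOFFMAN. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[13] V.I. KOLOBOV, S. REICH, and R. ZALAS. Weak, strong, and linear convergence of a double-layer fixed point algorithm. *SIAM Journal on Optimization*, 27, 2017.

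[14] L. LESSARD, B. RECHT, and A. PACKARD. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

[15] D.R. LUKE, M. TEBOULLE, and N.H. THAO. Necessary conditions for linear convergence of iterated expansive, set-valued mappings. *Mathematical Programming*, 180, 2020.

[16] D.R. LUKE, N.H. THAO, and M.K. TAM. Quantitative convergence analysis of iterated expansive, set-valued mappings. arXiv:1605.05725.

[17] S.M. ROBINSON. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14:206–214, 1981.
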